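\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\res}{res}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Asymptotically Optimal Trade-off between\\ Kalman Recovery and Security\\ against Sparse Integrity Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}
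\maketitle

\noindent\textbf{Abstract:} An adversary controls a fixed, unknown set of at most $p$ sensors of a linear Gaussian system. We ask how small the error under attack can be for an estimator that, without attack, returns the Kalman estimate with probability at least $1-\delta$ at each time. The system is assumed to be $2p$-sparse detectable and stabilizable from the process noise, with nonsingular measurement noise. Its eigenvalues may have any multiplicity. For each fixed system, as $\delta\to0$, we prove that the smallest worst-case root mean square error in steady state is $\sqrt{2\kappa\log(1/\delta)}+\mu+o(1)$. Here $\kappa$, assumed positive, is the largest eigenvalue of the increase in Kalman error covariance caused by discarding the attacked sensors, and $\mu$ is an explicit Gaussian mean. The term $\mu$ refers to an attacker who knows the whole noise realization, while the leading term is already forced by deterministic biases. A single estimator attains the expansion for all attacked sets at once, and its time-averaged mean square error is bounded independently of $\delta$. It can be run with polynomially many arithmetic operations per step, although its error constants may then be very large if both $p$ and the multiplicities are large.

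\medskip
\noindent\textbf{Keywords:} secure estimation, sparse integrity attack, Kalman filter, fundamental limit

\section{Introduction}

A state estimator in a cyber-physical system has two duties. Most of the time its sensors are honest, and it should then be as accurate as the Kalman filter. When some sensors are taken over, its error should remain limited, whatever they report. These duties conflict: an estimator that almost always trusts honest data must also trust forged data that resemble a rare burst of noise. This paper measures that conflict.

The redundancy needed against $p$ corrupted sensors is well understood. Exact reconstruction of the state requires $2p$-sparse observability \cite{fawzi,shoukry}, and bounded error requires $2p$-sparse detectability \cite{nakahira}. One line of estimators searches for a consistent subset of sensors, either through a bank of observers \cite{nakahira} or by moving from one subset to the next \cite{an,kim}. For Gaussian noise, Mishra et al.\ \cite{mishra} obtain an optimal guarantee for the error averaged over a long window, under restrictions on the attacker's information. Mao et al.\ \cite{mao} split noiseless reconstruction along generalized eigenspaces. They show that it is NP-hard in general and tractable when all geometric multiplicities equal one.

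A second line aims to reproduce the Kalman filter when there is no attack. Liu et al.\ \cite{liu} decompose the filter into local estimates and fuse them by $\ell_1$-regularized least squares. Li and Mo \cite{limo}, whose result is our starting point, make this scheme secure under $2p$-sparse detectability, provided that the unstable part of the dynamics is non-derogatory. The extension to asynchronous sampling in \cite{li2024} also assumes geometric multiplicity one. In these works a larger penalty raises both the probability of recovering the Kalman estimate and the error bound under attack. They do not determine how much of this increase is unavoidable.

Related trade-offs are known in other settings. Ren et al.\ treat binary detection \cite{ren-detect} and error exponents for a static state \cite{ren-static}. The damage that a stealthy attack can do to a given filter is studied in \cite{bai,murguia}, with \cite{murguia} covering cumulative sum (CUSUM) detectors. In statistics, Bickel \cite{bickel} showed that estimating a unit normal mean with risk at most $t$ at the origin forces a maximum risk asymptotic to $2\log(1/t)$; see also \cite{brownlow}. Our leading term is a filtering counterpart of Bickel's.

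In this paper we optimize over all estimators that recover the Kalman estimate with probability at least $1-\delta$. Let $P$ be the steady-state Kalman error covariance, let $P_\Ic$ be the same covariance without the attacked set $\Ic$, and suppose that $\kappa_\Ic=\lambda_{\max}(P_\Ic-P)>0$. For a fixed $2p$-sparse detectable system that satisfies the usual noise conditions of Kalman filtering, we show that the optimal steady-state root mean square error under the worst attack on $\Ic$ is
\begin{equation}\label{eq:headline}
\sqrt{2\kappa_\Ic\log(1/\delta)}+\mu_\Ic+o(1),\qquad\delta\to0 .
\end{equation}
The constant $\mu_\Ic$ is the mean length of the projection of an $N(0,P_\Ic)$ vector onto the top eigenspace of $P_\Ic-P$. To our knowledge, neither term was known. The result strengthens \cite{limo} in the following ways.
\begin{itemize}
\item The upper bound has a converse that matches it up to an additive $o(1)$, even for estimators that are told $\Ic$. The converse lets the attacker know all the noise. Deterministic biases suffice for the leading term.
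\item The same expansion holds if exact recovery is relaxed to an excess mean square error of at most $\delta$ without attack.
\item Only the peak error has to grow as $\delta\to0$. The long-run average error of our estimator under attack is bounded independently of $\delta$.
\item The system matrix may be singular or derogatory, and the cost per step can always be kept polynomial. If both $p$ and the geometric multiplicities are large, this is achieved by spreading a search over time, which can greatly enlarge the constants in the remainder and in the average bound. The two terms of \eqref{eq:headline} are unaffected.
\end{itemize}

\textit{Organization:} Section \ref{sec:problem} sets up the problem and proves two lemmas. Section \ref{sec:main} gives the estimator, its guarantees and the converse. Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendix.

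\textit{Notations:} $M'$ is the conjugate transpose of $M$, and $M^\dagger$ is its pseudo-inverse. We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=(\Eb\|X\|^2)^{1/2}$. The standard normal distribution function is $\Phi$, and $\ell\triangleq\log(1/\delta)$. Nonnegative random variables $X(k)$ are \emph{uniformly sub-Gaussian} if, for some $c$, $\Pb(X(k)>t)\le ce^{-t^2/c}$ for all $k$ and $t\ge0$. This property is preserved by finite sums and maxima. Constants may depend on the system, on $p$, and on the weight $\Lambda$ and budget $b$ introduced below. They never depend on $\delta$, the time or the attack.

\section{Problem Formulation and Preliminary Results}\label{sec:problem}

\subsection{Secure estimation with Kalman recovery}

The plant and its $m$ scalar sensors, indexed by $\Jc=\{1,\dots,m\}$, obey
\begin{align*}
x(k+1)&=Ax(k)+Bu(k)+w(k),\\
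y(k)&=z(k)+a(k),\qquad z(k)=Cx(k)+v(k),
\end{align*}
with $x(k)\in\Rb^n$. The vectors $x(0)\sim N(0,\Sigma)$, $w(k)\sim N(0,Q)$ and $v(k)\sim N(0,R)$ are mutually independent. The estimator receives $y$, and $a$ is the attack. The input $u$ is a known deterministic sequence. Its response can be subtracted from the data and added back to the estimate, so we set $u=0$. For $\Sc\subseteq\Jc$, the matrix $C_\Sc$ consists of the rows $C_i$, $i\in\Sc$.

\begin{definition}[Sparse attack]
Let $\Ic\subset\Jc$ be a fixed set with $|\Ic|\le p$. An attack on $\Ic$ is a random sequence $a$ with $a_i(k)=0$ for all $i\notin\Ic$ and all $k$. It may depend on the entire realization of $x(0),w,v$ and on auxiliary randomness.
\end{definition}

The following assumption is in force throughout.

\begin{assumption}\label{as:main}
We have $R\succ0$ and $2p<m$, and $(A,Q^{1/2})$ is stabilizable. The system is $2p$-sparse detectable, that is, $(A,C_\Sc)$ is detectable whenever $|\Sc|\ge m-2p$.
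\end{assumption}

The conditions on $Q$ and $R$ are the standard ones for a stable Kalman filter, whose stability is also used in \cite{limo}. For the necessity of sparse detectability, see \cite{nakahira,limo}.

An estimator $f$ is a sequence of Borel maps $f_k$ from $y(0:k)=(y(0),\dots,y(k))$ to $\Rb^n$. Errors are weighted by a real matrix $\Lambda$ with $n$ columns. The choice $\Lambda=I$ gives \eqref{eq:headline}, and a coordinate row vector gives the error of one state.

\begin{definition}[Risk and security]\label{def:risk}
The risk of $f$ at time $k$ and its steady-state risk are
\[
\Rc_{\Ic,k}(f)\triangleq\sup_{a\text{ on }\Ic}\big\|\Lambda\big(f_k(y)-x(k)\big)\big\|_{L^2},
\qquad
\Rc_\Ic(f)\triangleq\limsup_{k\to\infty}\Rc_{\Ic,k}(f).
\]
The estimator is secure if, with $\Lambda=I$, $\sup_k\Rc_{\Ic,k}(f)<\infty$ for all $|\Ic|\le p$.
\end{definition}

By the triangle inequality, this implies security in the sense of \cite{limo}, which asks that $f_k(y)-f_k(z)$ be bounded in mean square.

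Let $\hat x(k)$ be the output of the Kalman filter applied to the received data, with $\hat x(0|-1)=0$ and $P(0|-1)=\Sigma$. Denote its gain, nominal error covariance and nominal innovation covariance by $K(k)$, $P(k)$ and $S(k)$. When $\Sigma$ is the steady-state prediction covariance, this is the fixed-gain filter used in \cite{limo}. The normalized innovations
\[
\nu(k)\triangleq S(k)^{-1/2}\big(y(k)-C\hat x(k|k-1)\big)
\]
are i.i.d.\ $N(0,I_m)$ when $a=0$. We put $\nu(k)=0$ for $k<0$.

\begin{definition}[Kalman recovery]
For $0<\delta<1$, let $\Fc_\delta$ be the class of estimators that, when $a=0$, satisfy $\Pb(f_k(y)=\hat x(k))\ge1-\delta$ for every $k$. The optimal risk is
\[
\Rc^*_\Ic(\delta)\triangleq\inf_{f\in\Fc_\delta}\Rc_\Ic(f).
\]
\end{definition}

In this infimum the estimator may be tailored to $\Ic$ and $\Lambda$, and its computation is unrestricted.

\subsection{Preliminary results}

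We first summarize Theorems 3 and 4 of \cite{limo}. They are not used in our proofs.

\begin{theorem}[Li and Mo \cite{limo}]\label{th:limo}
Let the system be observable and $2p$-sparse detectable, with steady-state Kalman gain $K$. Suppose that $A$ is invertible, that $A-KCA$ has $n$ distinct eigenvalues, none shared with $A$, and that each eigenvalue of $A$ of modulus at least one has geometric multiplicity one. Then an $\ell_1$-regularized estimator with penalty $\gamma$ is secure. Its distance from the attack-free Kalman estimate is at most a constant times $\gamma$ plus a term of bounded variance. Without attack, it equals the Kalman estimate whenever the maximum norm of a certain Gaussian vector is at most $\gamma$.
\end{theorem}

Theorem \ref{th:limo} leaves two questions open:
\begin{enumerate}
\item[(1)] What is the value of $\Rc^*_\Ic(\delta)$?
\item[(2)] Can it be approached without knowing $\Ic$, at low cost per step, and without the spectral conditions?
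\end{enumerate}

Both answers come from comparing two filters. Let $\hat x_\Ic(k)$ be the Kalman filter that \emph{discards} the sensors in $\Ic$, with gain $K_\Ic(k)$ and error covariance $P_\Ic(k)$. Under Assumption \ref{as:main}, for every $\Sigma\succeq0$ and $|\Ic|\le p$, these matrices converge to limits $K_\Ic$ and $P_\Ic$, and $(I-K_\Ic C_{\Ic^c})A$ has spectral radius below one \cite[Ch.~4]{anderson}. The case $\Ic=\varnothing$ gives $P(k)\to P$. Define
\[
e_\Ic(k)\triangleq\hat x_\Ic(k)-x(k),\qquad
d_\Ic(k)\triangleq\hat x(k)-\hat x_\Ic(k),\qquad
D_\Ic(k)\triangleq P_\Ic(k)-P(k).
\]
Thus $\hat x-x=e_\Ic+d_\Ic$, and an attack on $\Ic$ affects only $d_\Ic$.

\begin{lemma}\label{lm:d}
Without attack, $e_\Ic(k)\sim N(0,P_\Ic(k))$ and $d_\Ic(k)\sim N(0,D_\Ic(k))$, and both are independent of $z_{\Ic^c}(0:k)$. Moreover, there are constants $c_0$ and $\rho\in(0,1)$ and, for each $|\Ic|\le p$, deterministic matrices $M_{k,j}$ such that, for every data sequence $y$,
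\begin{equation}\label{eq:d}
d_\Ic(k)=\sum_{j=0}^kM_{k,j}\,\nu(k-j),\qquad
\|M_{k,j}\|\le c_0\rho^j,\qquad
\sum_{j=0}^kM_{k,j}M_{k,j}'=D_\Ic(k).
\end{equation}
\end{lemma}

\begin{proof}
Let $a=0$. The error $\hat x(k)-x(k)$ is uncorrelated with $z(0:k)$, and $e_\Ic(k)$ is uncorrelated with $z_{\Ic^c}(0:k)$. All variables are jointly Gaussian, which gives the independence claims. The two terms of $e_\Ic=(\hat x-x)-d_\Ic$ are uncorrelated, so $\Cov d_\Ic(k)=D_\Ic(k)$.

Now let $y$ be arbitrary, and let $J$ select the rows in $\Ic^c$. The innovation of the reduced filter equals $JS(k)^{1/2}\nu(k)+C_{\Ic^c}Ad_\Ic(k-1)$, where $d_\Ic(-1)=0$. Subtracting the two filter recursions yields
\[
d_\Ic(k)=\big(I-K_\Ic(k)C_{\Ic^c}\big)A\,d_\Ic(k-1)+\big(K(k)-K_\Ic(k)J\big)S(k)^{1/2}\nu(k).
\]
The second coefficient is bounded. The first converges to a stable matrix, so in a suitable induced norm it is at most some $\rho<1$ for all large $k$. There are finitely many sets $\Ic$, so the first two relations in \eqref{eq:d} hold with common constants. The third follows by taking covariances when $a=0$.
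\end{proof}

If the recent innovations have norm at most $r$, then \eqref{eq:d} essentially confines $d_\Ic(k)$ to an ellipsoid. The largest error over that ellipsoid is
\begin{equation}\label{eq:psi}
\psi_k(e,r)\triangleq\max_{\|\xi\|\le r}\big\|\Lambda\big(e+D_\Ic(k)^{1/2}\xi\big)\big\|
=\max_{\|h\|=1}\Big\{h'\Lambda e+r\big\|D_\Ic(k)^{1/2}\Lambda'h\big\|\Big\}.
\end{equation}
This is nonnegative, convex and nondecreasing in $r\ge0$. Let $\kappa_\Ic(k)\triangleq\lambda_{\max}(\Lambda D_\Ic(k)\Lambda')$. Taking for $h$ a top eigenvector with suitable sign gives
\begin{equation}\label{eq:psilow}
\psi_k(e,r)\ge r\sqrt{\kappa_\Ic(k)}.
\end{equation}
Put $\Psi_k(r)\triangleq\|\psi_k(e_\Ic(k),r)\|_{L^2}$. The two constants of the trade-off are
\[
\kappa_\Ic\triangleq\lambda_{\max}\big(\Lambda(P_\Ic-P)\Lambda'\big),\qquad
\mu_\Ic\triangleq\Eb\|\Pi_\Ic\Lambda e\|,\quad e\sim N(0,P_\Ic),
\]
where $\Pi_\Ic$ is the orthogonal projector onto the eigenspace of $\Lambda(P_\Ic-P)\Lambda'$ for $\kappa_\Ic$.

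\begin{lemma}\label{lm:psi}
The limit $\Psi(r)\triangleq\lim_k\Psi_k(r)$ exists. If $\kappa_\Ic=0$, it does not depend on $r$. If $\kappa_\Ic>0$, then $\Psi(r)\ge r\sqrt{\kappa_\Ic}+\mu_\Ic$ for all $r\ge0$, and
\[
\Psi(r)=r\sqrt{\kappa_\Ic}+\mu_\Ic+O(1/r),\qquad r\to\infty .
\]
\end{lemma}

\begin{proof}
Drop the index $\Ic$ from $\kappa,\mu,\Pi$. Define $\psi$ by \eqref{eq:psi} with $D=P_\Ic-P$, and let $e\sim N(0,P_\Ic)$. Represent the laws of all $e_\Ic(k)$ as $P_\Ic(k)^{1/2}$ times one standard normal vector. Continuity of the matrix square root then gives $\Psi_k(r)\to\|\psi(e,r)\|_{L^2}$. If $\kappa=0$, then $\psi(e,r)=\|\Lambda e\|$.

Let $\kappa>0$ and $X=\|\Pi\Lambda e\|$. Restricting $h$ to the range of $\Pi$ gives $\psi(e,r)\ge r\sqrt\kappa+X$, and taking means proves the lower bound.

Let $\kappa_2$ be the largest eigenvalue of $\Lambda D\Lambda'$ below $\kappa$, or $0$ if there is none. For a unit vector $h$, put $t=\|h-\Pi h\|$. Then $h'\Lambda e\le X+t\|\Lambda e\|$ and
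\[
\|D^{1/2}\Lambda'h\|\le\sqrt{\kappa-(\kappa-\kappa_2)t^2}\le\sqrt\kappa-\frac{(\kappa-\kappa_2)t^2}{2\sqrt\kappa}.
\]
Maximizing over $t$, we obtain
\[
\psi(e,r)\le r\sqrt\kappa+X+\frac{\sqrt\kappa\,\|\Lambda e\|^2}{2r(\kappa-\kappa_2)}.
\]
The last term has $L^2$ norm $O(1/r)$, and $\|r\sqrt\kappa+X\|_{L^2}^2=(r\sqrt\kappa+\mu)^2+\Var X$. The expansion follows.
\end{proof}

\section{Secure Estimation with Optimal Trade-off}\label{sec:main}

Our estimator returns the Kalman estimate unless a test on the innovations raises an alarm, in which case it returns a backup estimate. The backup only has to be secure with a bound that is free of $\delta$. The sharp constants come from the test. By Lemma \ref{lm:d}, a bound on the innovation energy controls $d_\Ic$ for all $\Ic$ simultaneously, so none of the reduced filters has to be run.

\subsection{A backup estimator for general dynamics}\label{sec:backup}

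The backup combines three known devices: the eigenspace decomposition of \cite{mao}, the scoring of subset fits by an order statistic of the residuals \cite{rousseeuw}, and the rule of keeping a subset until it fails \cite{an,kim}. We need a tail bound that is uniform in time under Gaussian noise and a fixed budget per step, so we give the construction in full.

Let $\Uc$ be the set of distinct eigenvalues of $A$ with modulus at least one. If $\Uc$ is empty, the backup is $\check x=0$. Otherwise, for $\lambda\in\Uc$, let $g_\lambda$ be the geometric multiplicity, and let $X_\lambda\subseteq\Cb^n$ be the generalized eigenspace, with basis matrix $V_\lambda$. The spectral projector onto $X_\lambda$ is $E_\lambda=\pi_\lambda(A)$ for a polynomial $\pi_\lambda$. Put $E_s=I-\sum_{\lambda\in\Uc}E_\lambda$.

Let $O_i$ have rows $C_i,C_iA,\dots,C_iA^{n-1}$, and let $O_\Sc$ stack the $O_i$, $i\in\Sc$. By the Cayley--Hamilton theorem, $O_iA=A_cO_i$, where $A_c$ is the companion matrix of the characteristic polynomial of $A$. For $k\ge n-1$ define
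\[
Y_{\lambda,i}(k)\triangleq A_c^{n-1}\pi_\lambda(A_c)\,\big[y_i(k-n+1),\dots,y_i(k)\big]'.
\]
Since $A_c^{n-1}\pi_\lambda(A_c)O_i=O_iE_\lambda A^{n-1}$, an honest sensor satisfies
\begin{equation}\label{eq:local}
Y_{\lambda,i}(k)=O_iE_\lambda x(k)+\epsilon_{\lambda,i}(k).
\end{equation}
Here $\epsilon_{\lambda,i}(k)$ is a fixed linear function of $w$ and $v$ over the window. It is defined for every $i$, and its law does not depend on $k$. Put
\[
\eta(k)\triangleq\max_{\lambda,i}\|\epsilon_{\lambda,i}(k)\|,\qquad
\sigma\triangleq\max_{\lambda,i}\|\epsilon_{\lambda,i}(k)\|_{L^2}.
\]

\emph{Candidates.} The candidates for $\lambda$ are either all subsets of $\Jc$ of size $g_\lambda$ or all subsets of size $m-p$, whichever family is smaller. They are arranged in cyclic lexicographic order. Set
\[
N_\lambda\triangleq\min\left\{\binom m{g_\lambda},\binom mp\right\},\qquad
N\triangleq\max_{\lambda\in\Uc}N_\lambda,\qquad
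\tau\triangleq2\sigma\sqrt{\log(2nmN^2)}.
\]

\emph{Scores.} Fix the data of one time $t$. For $\xi\in X_\lambda$, let $\res(\xi)$ be the $(p+1)$-th largest of the numbers $\|Y_{\lambda,i}(t)-O_i\xi\|$, $i\in\Jc$. If $O_\Bc$ is not injective on $X_\lambda$, the candidate $\Bc$ has score $\infty$. Otherwise its score is $\res(\xi_\Bc)/c_\Bc$, where
\[
G_\Bc=V_\lambda(O_\Bc V_\lambda)^\dagger,\qquad
\xi_\Bc=G_\Bc\,\big(Y_{\lambda,i}(t)\big)_{i\in\Bc},\qquad
c_\Bc=1+\sqrt m\,\max_{i\in\Jc}\|O_iG_\Bc\|_F .
\]

\emph{Search.} Choose an integer budget $b\ge1$. For each $\lambda$, keep a pointer into the list of candidates. A search that starts at time $t$ stores the data $Y_{\lambda,i}(t)$ and repeats the following test, at most $b$ times per time step.
\begin{itemize}
\item If the candidate $\Bc$ under the pointer has score at most $\tau$, the search ends and returns $\xi_\Bc$. The pointer stays.
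\item Otherwise the test fails and the pointer advances. After $N_\lambda$ failures, the search ends and returns the $\xi_\Bc$ of least score, taking the first in case of a tie.
\end{itemize}
The first search starts at time $n-1$. Each later search starts one step after its predecessor ends.

\emph{Output.} Let $\check x_\lambda(k)=A^{k-t}\xi$, where $\xi$ and $t$ are the result and the starting time of the last completed search. Until a search is completed, let $\check x_\lambda(k)=0$. The backup estimate is $\check x(k)\triangleq\operatorname{Re}\sum_{\lambda\in\Uc}\check x_\lambda(k)$. A time $k\ge n-1$ is called \emph{late} unless, for every $\lambda$, a search both starts and ends at $k$.

\begin{theorem}\label{th:backup}
Under Assumption \ref{as:main}, the following hold for every $b\ge1$.
\begin{enumerate}
\item[(a)] Given the Jordan decomposition of $A$, the number of arithmetic operations for the design and the number of stored scalars are polynomial in $n$ and $m$. Each time step takes $b\cdot\mathrm{poly}(n,m)$ arithmetic operations.
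\item[(b)] There are uniformly sub-Gaussian variables $H(k)$, determined by $x(0),w,v$, such that $\|\check x(k)-x(k)\|\le H(k)$ for all $k$ and all attacks on at most $p$ sensors.
\item[(c)] Let $\Uc\neq\varnothing$. Under any such attack, at times $k\geq n-1$ that are not late,
\[
\|\check x(k)-x(k)\|\le\|E_sx(k)\|+c\max\{\tau,\eta(k)\},
\]
with $c$ independent of $b$. The expected number of late times before $T$ is at most $2n(N+T/N)/b$, and no time is late if $b\ge N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{ap:backup}.

\begin{remark}\label{rm:cost}
If $p$ or $\max_\lambda g_\lambda$ is bounded, then $b=N$ is polynomial and there is no delay. In the setting of Theorem \ref{th:limo}, $b=m$ suffices. For any system, $b=1$ gives polynomial cost per step. However, $H(k)$ then involves powers of $A$ up to $2N-2$, and $N$ can be exponential in $m$. Hence there is no conflict with the hardness results of \cite{mao}. The estimator does not verify Assumption \ref{as:main}.
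\end{remark}

\subsection{Secure estimation design}

We monitor the innovations by two CUSUM statistics \cite{page,murguia}. The first is tuned to give the optimal peak error, and the second limits the average error. For $j=1,2$ define
\[
\theta_1=\frac{\ell}{2(\ell+1)},\qquad\theta_2=\frac14,\qquad
\beta_j=-\frac{m\log(1-2\theta_j)}{2\theta_j},\qquad
\gamma_j=\frac{\ell+\log2}{\theta_j},
\]
and run
\[
s_j(k)=\max\big\{0,\ s_j(k-1)+\|\nu(k)\|^2-\beta_j\big\},\qquad s_j(-1)=0 .
\]
The proposed estimator is
\begin{equation}\label{eq:est}
\tilde x(k)\triangleq
\begin{cases}
\hat x(k),&\text{if }s_1(k)\le\gamma_1\text{ and }s_2(k)\le\gamma_2,\\
\check x(k),&\text{otherwise (alarm).}
\end{cases}
\end{equation}
The filter, the statistics and the backup run at all times and are never reset. None of them depends on $\Ic$ or $\Lambda$. The filter and the statistics add polynomial cost to that of Theorem \ref{th:backup}(a).

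The next theorem describes normal operation. It is proved in Appendix \ref{ap:noattack}.

\begin{theorem}\label{th:noattack}
Under Assumption \ref{as:main}, $\tilde x\in\Fc_\delta$. Moreover, there is a constant $c$ such that, without attack,
\[
\Eb\|\tilde x(k)-x(k)\|^2\le\tr P(k)+c\,\delta(1+\ell)\qquad\text{for all }k.
\]
\end{theorem}

Our main guarantee under attack is the following.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:main} hold, let $b\geq1$, and let $|\Ic|\le p$.
\begin{enumerate}
\item[(a)] Put $r_L\triangleq\sqrt{\gamma_1+\beta_1L}$. There is a constant $c$ such that, for every attack on $\Ic$, every $k$ and every integer $L\ge1$,
\begin{equation}\label{eq:pathwise}
\big\|\Lambda\big(\tilde x(k)-x(k)\big)\big\|\le
\max\Big\{\psi_k\big(e_\Ic(k),r_L\big)+c\rho^Lr_L,\ \|\Lambda\|H(k)\Big\}.
\end{equation}
In particular, $\tilde x$ is secure for every $\delta\in(0,1)$.
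\item[(b)] If $\kappa_\Ic>0$, then, as $\delta\to0$,
\[
\Rc_\Ic(\tilde x)\le\sqrt{2\kappa_\Ic\ell}+\mu_\Ic+O\!\left(\frac{\log^2\ell}{\sqrt\ell}\right).
\]
If $\kappa_\Ic=0$, then $\Rc_\Ic(\tilde x)$ stays bounded as $\delta\to0$.
\item[(c)] There is a constant $\bar c$, independent of $\delta$, such that
\[
\limsup_{T\to\infty}\ \sup_{a\text{ on }\Ic}\ \frac1T\sum_{k=0}^{T-1}\Eb\|\tilde x(k)-x(k)\|^2\le\bar c .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{ap:main}. The window length $L$ appears only in the analysis, so the designer need not know the decay rate $\rho$ of the reduced filters. We do not claim that $\bar c$ is optimal.

\subsection{Fundamental limit}

Let $\zeta(q)\triangleq\Phi^{-1}(1-q)$ for $0<q<1/2$, and $\zeta(q)\triangleq0$ for $q\ge1/2$. This function is continuous and nonincreasing. It is also convex, because its derivative $-1/\Phi'(\zeta(q))$ is negative and increasing on $(0,1/2)$. The standard bounds on the Gaussian tail give
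\begin{equation}\label{eq:zeta}
\zeta(\delta)=\sqrt{2\ell}-O\big(\log\ell/\sqrt\ell\big).
\end{equation}
The next theorem shows that the function $\psi_k$ in \eqref{eq:pathwise} also bounds the error of every estimator from below. Part (a) is not asymptotic.

\begin{theorem}\label{th:limit}
Let Assumption \ref{as:main} hold and let $|\Ic|\le p$.
\begin{enumerate}
\item[(a)] Fix $k$, $\delta\in(0,1)$ and $t\ge0$. If an estimator $f$ satisfies $\Pb(\|\Lambda(f_k(y)-\hat x(k))\|>t)\le\delta$ without attack, then
\[
\Rc_{\Ic,k}(f)\ge\Psi_k\big(\zeta(\delta)\big)-t .
\]
\item[(b)] Let $\kappa_\Ic>0$, and restrict the supremum in Definition \ref{def:risk} to deterministic sequences $a$. Then, as $\delta\to0$, we still have $\Rc_\Ic(f)\ge\sqrt{2\kappa_\Ic\ell}-O(\sqrt{\log\ell})$, uniformly over $f\in\Fc_\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $Z=z_{\Ic^c}(0:k)$, $U=z_\Ic(0:k)$, $e=e_\Ic(k)$ and $D=D_\Ic(k)$. Regard $d_\Ic(k)$ as a linear function $d(\cdot,\cdot)$ of the data from $\Ic^c$ and from $\Ic$. Let $\Omega$ be the set of data on which $\|\Lambda(f_k-\hat x(k))\|\le t$, and put
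\[
q(Z)\triangleq\Pb\big((Z,U)\notin\Omega\mid Z\big),\qquad\text{so that}\quad\Eb\,q(Z)\le\delta .
\]
Fix $\varepsilon>0$ and let $r=\zeta(q(Z)+\varepsilon)$. The attacker observes $(Z,e)$ and replaces $U$ by a record $\tilde U$, chosen as follows.

\emph{Case 1: $q(Z)+\varepsilon<1/2$.} Let $h$ be a unit vector that attains the second maximum in \eqref{eq:psi} for $\psi_k(e,r)$. It can be chosen measurably in $(e,r)$, since the objective is continuous and the sphere is compact. Using fresh randomness, draw independent records from the conditional law of $U$ given $Z$. Let $\tilde U$ be the first one for which
\begin{equation}\label{eq:forge}
(Z,\tilde U)\in\Omega\qquad\text{and}\qquad h'\Lambda\,d(Z,\tilde U)\ge r\|D^{1/2}\Lambda'h\| .
\end{equation}
By Lemma \ref{lm:d}, given $(Z,e)$, the value of $d$ on each draw has law $N(0,D)$. The second condition therefore has probability at least $q(Z)+\varepsilon$, while the first fails with probability $q(Z)$. Each draw succeeds with probability at least $\varepsilon$, so $\tilde U$ exists almost surely.

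Under this attack $\hat x(k)-x(k)=e+d(Z,\tilde U)$. By \eqref{eq:forge},
\[
\|\Lambda(f_k-x(k))\|+t\ \ge\ h'\Lambda\big(e+d(Z,\tilde U)\big)\ \ge\ \psi_k(e,r).
\]
Since $e$ is independent of $Z$, it follows that
\begin{equation}\label{eq:cond}
\Eb\Big[\big(\|\Lambda(f_k-x(k))\|+t\big)^2\ \Big|\ Z\Big]\ge\Psi_k(r)^2 .
\end{equation}

\emph{Case 2: $q(Z)+\varepsilon\ge1/2$.} Here $r=0$, and the attacker sends $\tilde U=0$. Then $f_k-x(k)$ is the sum of $e$ and a function of $Z$. As $e$ is centered and independent of $Z$, the conditional mean square error is at least $\Eb\|\Lambda e\|^2=\Psi_k(0)^2$. Thus \eqref{eq:cond} holds again.

The function $\Psi_k^2$ is continuous, convex and nondecreasing, so $\Psi_k^2\circ\zeta$ is convex and nonincreasing. Averaging \eqref{eq:cond} and applying the inequalities of Minkowski and Jensen, we get
\[
\big(\Rc_{\Ic,k}(f)+t\big)^2\ge\Eb\,\Psi_k\big(\zeta(q(Z)+\varepsilon)\big)^2\ge\Psi_k\big(\zeta(\delta+\varepsilon)\big)^2 .
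\]
Letting $\varepsilon\to0$ proves (a).

(b) We use a two-point change of measure, in the spirit of \cite{brownlow}. Take $k$ large enough that $\kappa_\Ic(k)>0$, and let $h$ be a unit top eigenvector of $\Lambda D\Lambda'$. Write $Y=(Z,U)$ and $W(Y)=h'\Lambda d(Y)/\sqrt{\kappa_\Ic(k)}$. By Lemma \ref{lm:d}, $W(Y)$ is standard normal and independent of $Z$.

For $s>0$, the deterministic vector $a=s\Cov(Y,W(Y))$ therefore vanishes on the honest sensors, so it is an attack on $\Ic$. It satisfies $W(Y+a)=W(Y)+s$, and the law of $Y+a$ has density $e^{sW-s^2/2}$ with respect to that of $Y$. Let $\Omega$ be the set of data on which $f_k=\hat x(k)$. For $\delta<1/2$, the Neyman--Pearson lemma gives
\[
\Pb(Y+a\in\Omega)\ge\Phi(\zeta(\delta)-s).
\]
On this event, $h'\Lambda(f_k-x(k))=s\sqrt{\kappa_\Ic(k)}+h'\Lambda(e+d(Y))$, where $e+d(Y)\sim N(0,P(k))$. Hence
\[
\|\Lambda(f_k-x(k))\|_{L^2}\ge s\sqrt{\kappa_\Ic(k)}\;\Phi(\zeta(\delta)-s)-\sqrt{\tr\big(\Lambda P(k)\Lambda'\big)} .
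\]
Choose $s=\zeta(\delta)-\sqrt{\log\ell}$, which is positive for small $\delta$. Then $\Phi(\zeta(\delta)-s)\ge1-\ell^{-1/2}$. Let $k\to\infty$ and use \eqref{eq:zeta}.
\end{proof}

The upper and lower bounds together answer both questions of Section \ref{sec:problem}.

\begin{corollary}[Optimal trade-off]\label{co:exact}
Let Assumption \ref{as:main} hold and fix $b\ge1$. For every $|\Ic|\le p$ and every $\Lambda$ with $\kappa_\Ic>0$, both $\Rc^*_\Ic(\delta)$ and $\Rc_\Ic(\tilde x)$ are equal to
\begin{equation}\label{eq:exact}
\sqrt{2\kappa_\Ic\ell}+\mu_\Ic+O\!\left(\frac{\log^2\ell}{\sqrt\ell}\right),\qquad\delta\to0 .
\end{equation}
So is the infimum of $\Rc_\Ic(f)$ over all estimators that satisfy, without attack,
\begin{equation}\label{eq:soft}
\Eb\|f_k(y)-x(k)\|^2\le\tr P(k)+\delta\qquad\text{for all }k .
\end{equation}
\end{corollary}

\begin{proof}
Theorem \ref{th:limit}(a) with $t=0$, Lemma \ref{lm:psi} and Theorem \ref{th:noattack} give, for every $\delta\in(0,1)$,
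\begin{equation}\label{eq:finite}
\sqrt{\kappa_\Ic}\,\zeta(\delta)+\mu_\Ic\le\Rc^*_\Ic(\delta)\le\Rc_\Ic(\tilde x).
\end{equation}
The first claim follows from \eqref{eq:zeta} and Theorem \ref{th:main}(b).

Without attack the Kalman error is independent of the data, so \eqref{eq:soft} says that $\Eb\|f_k-\hat x(k)\|^2\le\delta$. By Markov's inequality, Theorem \ref{th:limit}(a) applies with $t=\|\Lambda\|/\ell$ and with $\delta\ell^2$ in place of $\delta$. Conversely, by Theorem \ref{th:noattack}, the estimator \eqref{eq:est} tuned to $\delta/\ell^2$ satisfies \eqref{eq:soft} for small $\delta$. Replacing $\ell$ by $\ell\pm2\log\ell$ changes $\sqrt{2\kappa_\Ic\ell}$ by $O(\log\ell/\sqrt\ell)$, which proves the second claim.
\end{proof}

Thus knowledge of the attacked set would lower the risk by only $o(1)$. Since there are finitely many sets, $\tilde x$ also minimizes $\max_{|\Ic|\le p}\Rc_\Ic$ over $\Fc_\delta$ up to $o(1)$, provided that some $\kappa_\Ic$ is positive.

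\begin{remark}
Suppose that $\kappa_\Ic>0$ and that, without attack, the expected total number of times at which $f$ differs from the Kalman filter is finite. Then the probability of a difference is at most $1/k$ for infinitely many $k$. At those times, Theorem \ref{th:limit}(a) and \eqref{eq:psilow} give $\Rc_{\Ic,k}(f)\ge(1-o(1))\sqrt{2\kappa_\Ic\log k}$. No such estimator is secure.
\end{remark}

\section{Illustrative Example}\label{sec:example}

We evaluate the constants in closed form for a planar random walk observed along four directions:
\[
A=Q=\Lambda=I_2,\qquad R=I_4,\qquad
C=\begin{bmatrix}1&0&1&1\\0&1&1&-1\end{bmatrix}',\qquad p=1 .
\]
Any two rows of $C$ are independent, so Assumption \ref{as:main} holds. The eigenvalue $1$ has geometric multiplicity two, so Theorem \ref{th:limo} does not apply. The backup has $N=4$ candidates and runs without delay for $b=4$.

For a sensor set $\Sc$, the steady-state covariance $X$ solves $X^{-1}=(X+I)^{-1}+C_\Sc'C_\Sc$. Each eigenvalue $\omega$ of $C_\Sc'C_\Sc$ thus gives the eigenvalue $\phi(\omega)=(\sqrt{1+4/\omega}-1)/2$ of $X$, with the same eigenvector. We have $C'C=3I$, and removing sensor $i$ lowers the eigenvalue along $C_i'$ to $\omega_i=3-\|C_i\|^2$. Therefore
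\[
\kappa_{\{i\}}=\phi(\omega_i)-\phi(3),\qquad\mu_{\{i\}}=\sqrt{2\phi(\omega_i)/\pi}.
\]
The values are as follows, with the lower bounds rounded down.
\begin{center}
\begin{tabular}{c|c|c|c|c}
attacked & $\sqrt{\tr P_\Ic}$ & main terms & bound \eqref{eq:finite}, & bound \eqref{eq:finite},\\
sensor & & of \eqref{eq:exact} & $\delta=10^{-2}$ & $\delta=10^{-6}$\\ \hline
1 or 2 & $0.794$ & $0.452\sqrt\ell+0.483$ & $1.22$ & $2.00$\\
3 or 4 & $0.939$ & $0.842\sqrt\ell+0.627$ & $2.01$ & $3.45$
\end{tabular}
\end{center}
An operator who knows that sensor 3 is corrupted can discard it and obtain the error $0.939$. If the same operator must also match the full Kalman filter on honest data with probability $1-10^{-6}$, the worst-case error is at least $3.45$, whichever estimator is used.

\section{Conclusion}\label{sec:conclusion}

For $2p$-sparse detectable systems under the standard noise conditions, we have determined the cost in security of recovering the Kalman estimate with probability $1-\delta$. When $\kappa_\Ic>0$, the optimal steady-state risk is $\sqrt{2\kappa_\Ic\log(1/\delta)}+\mu_\Ic+o(1)$, and both constants are obtained from two Riccati equations. A Kalman filter with an innovation test and a backup attains this value for every attacked set, with no condition on eigenvalue multiplicities. The expansion is for a fixed system and $\delta\to0$. For moderate $\delta$, the bounds \eqref{eq:pathwise} and \eqref{eq:finite} remain valid but need not be close.

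\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{th:backup}}\label{ap:backup}

\begin{proof}
The vectors $E_sx(k)$ are Gaussian with bounded covariance. This settles the case $\Uc=\varnothing$, so assume $\Uc\ne\varnothing$.

\emph{Cost.} The design computes $O_i$, $A_c^{n-1}\pi_\lambda(A_c)$, $\sigma$ and $\tau$. The list of candidates is never stored, since a lexicographic successor takes $O(m)$ operations. One test consists of linear algebra on matrices of size at most $mn$ and of sorting $m$ numbers. Each search keeps its data, its best candidate and the power $A^{k-t}$, which is updated by one multiplication per step. This proves (a).

\emph{Small residual implies small error.} Let $|\Sc|\ge m-2p$. The subspace $X_\lambda\cap\ker O_\Sc$ is $A$-invariant. If it were nonzero, it would contain an eigenvector for $\lambda$ annihilated by $C_\Sc$, contrary to detectability. Hence there is $c_1$ such that
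\[
\|\xi\|\le c_1\max_{i\in\Sc}\|O_i\xi\|\qquad\text{for all }\lambda\in\Uc,\ \xi\in X_\lambda,\ |\Sc|\ge m-2p .
\]
For any $\xi\in X_\lambda$, at least $m-p$ sensors have residual at most $\res(\xi)$, and at least $m-2p$ of them are honest. By \eqref{eq:local},
\begin{equation}\label{eq:sound}
\|\xi-E_\lambda x(t)\|\le c_1\big(\res(\xi)+\eta(t)\big).
\end{equation}

\emph{Some candidate has a small score.} By detectability, the honest rows $C_i$ have rank $g_\lambda$ on $\ker(A-\lambda I)$. Choose $g_\lambda$ of them with this rank. If the candidates have size $m-p$, add further honest sensors. The resulting candidate $\Bc^*$ is honest, and $O_{\Bc^*}$ is injective on $X_\lambda$ by the invariance argument above. For every honest $i$,
\[
Y_{\lambda,i}(t)-O_i\xi_{\Bc^*}=\epsilon_{\lambda,i}(t)-O_iG_{\Bc^*}\big(\epsilon_{\lambda,j}(t)\big)_{j\in\Bc^*},
\]
which has norm at most $c_{\Bc^*}\eta(t)$. At most $p$ sensors are not honest, so the score of $\Bc^*$ is at most $\eta(t)$.

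A search started at $t$ therefore returns a vector $\xi$ of score at most $\max\{\tau,\eta(t)\}$. Let $c_2$ be the largest of the numbers $c_\Bc$. Then \eqref{eq:sound} gives
\begin{equation}\label{eq:search}
\|\xi-E_\lambda x(t)\|\le c_3\max\{\tau,\eta(t)\},\qquad c_3\triangleq c_1(c_2+1).
\end{equation}
Summing over $\lambda$ proves the error bound in (c).

\emph{Tails.} Each $\|\epsilon_{\lambda,i}(t)\|^2/\sigma^2$ is a combination of independent $\chi^2_1$ variables with nonnegative weights of sum at most one. By convexity, $\Eb\exp(\|\epsilon_{\lambda,i}(t)\|^2/(4\sigma^2))\le\sqrt2$. Hence
\begin{equation}\label{eq:eta}
\Pb(\eta(t)>s)\le\sqrt2\,nm\,e^{-s^2/(4\sigma^2)},\qquad\Pb(\eta(t)>\tau)\le N^{-2}.
\end{equation}

\emph{Delay.} A search occupies at most $\Delta\triangleq\lceil N/b\rceil$ steps. Suppose that the last search completed by time $k$ started at $t$ and ended at $t'$. Then $t'\le t+\Delta-1$. The next search has not ended by time $k$, so $k\le t'+\Delta-1$. Thus $k-t\le2\Delta-2$. By \eqref{eq:search},
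\[
\|\check x_\lambda(k)-E_\lambda x(k)\|\le
\max_t\left\{c_3\|A^{k-t}\|\max\{\tau,\eta(t)\}
+\Big\|E_\lambda\sum_{j=t}^{k-1}A^{k-1-j}w(j)\Big\|\right\},
\]
where $t$ ranges over $\max\{n-1,k-2\Delta+2\}\le t\le k$. Call the right side $H_\lambda(k)$, an empty maximum being zero. At the finitely many times $k<n+\Delta-2$, when no search need be complete, add $\|E_\lambda x(k)\|$ to $H_\lambda(k)$.

Put $H(k)=\|E_sx(k)\|+\sum_\lambda H_\lambda(k)$. It bounds $\|\check x(k)-x(k)\|$ and does not involve the attack. It is formed by sums and maxima from a bounded number of constants and norms of centered Gaussian vectors with bounded covariance. This proves (b).

\emph{Late times.} If $b\ge N$, then $\Delta=1$ and no time is late. In general, fix $\lambda$. Any $N_\lambda$ successive failed tests include a failure of $\Bc^*$. This candidate fails at most once per search, and only if $\eta(t)>\tau$ at the starting time $t$. The number of failed tests before $T$ is therefore at most
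\[
N\big(1+\#\{t<T:\eta(t)>\tau\}\big),
\]
which has mean at most $N+T/N$ by \eqref{eq:eta}. If $\lambda$ makes $k$ late, then $b$ tests failed at time $k$ or at time $k-1$. So $\lambda$ causes at most $2/b$ late times per failed test. Summing over the at most $n$ eigenvalues completes (c).
\end{proof}

\section{Proof of Theorem \ref{th:noattack}}\label{ap:noattack}

\begin{proof}
Unrolling the recursion gives, for any data,
\begin{equation}\label{eq:cusum}
s_j(k)=\max_{0\le L\le k+1}\ \sum_{i=0}^{L-1}\big(\|\nu(k-i)\|^2-\beta_j\big).
\end{equation}
Without attack, the variables $\|\nu(k-i)\|^2$ are i.i.d.\ $\chi^2_m$, and
\[
\Eb\,e^{\theta_j\|\nu(k-i)\|^2}=(1-2\theta_j)^{-m/2}=e^{\theta_j\beta_j}.
\]
Thus the exponential of $\theta_j$ times the sum in \eqref{eq:cusum} is a nonnegative martingale in $L$ with mean one. Doob's maximal inequality gives $\Pb(s_j(k)>\gamma_j)\le e^{-\theta_j\gamma_j}=\delta/2$. An alarm at time $k$ therefore has probability at most $\delta$, and $\tilde x\in\Fc_\delta$.

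Let $X(k)=\|\check x(k)-\hat x(k)\|$. Since $\hat x(k)-x(k)$ is centered and independent of the data,
\[
\Eb\|\tilde x(k)-x(k)\|^2=\tr P(k)+\Eb\big[X(k)^2\mathbf 1_{\text{alarm}}\big].
\]
We have $X(k)\le H(k)+\|\hat x(k)-x(k)\|$, so $X(k)$ is uniformly sub-Gaussian with some constant $c_4$. Consequently
\[
\Eb\big[X(k)^2\mathbf 1_{\text{alarm}}\big]\le c_4\ell\delta+\int_{c_4\ell}^\infty c_4e^{-s/c_4}\,ds=c_4\ell\delta+c_4^2\delta .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{ap:main}

\begin{proof}
(a) If there is an alarm at time $k$, then \eqref{eq:pathwise} follows from Theorem \ref{th:backup}(b). Otherwise $\tilde x(k)-x(k)=e_\Ic(k)+d_\Ic(k)$, and \eqref{eq:cusum} gives
\begin{equation}\label{eq:energy}
\sum_{j=0}^{L-1}\|\nu(k-j)\|^2\le r_L^2\qquad\text{for every }L\ge1 .
\end{equation}
Split the sum in \eqref{eq:d} into the terms with $j<L$, called $d^{\rm new}$, and the rest, called $d^{\rm old}$. For a unit vector $h$, the Cauchy--Schwarz inequality, \eqref{eq:energy} and the last identity in \eqref{eq:d} give
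\[
h'\Lambda d^{\rm new}\le r_L\Big(\sum_{j=0}^k\|M_{k,j}'\Lambda'h\|^2\Big)^{1/2}
=r_L\big\|D_\Ic(k)^{1/2}\Lambda'h\big\| .
\]
By \eqref{eq:psi}, this implies $\|\Lambda(e_\Ic(k)+d^{\rm new})\|\le\psi_k(e_\Ic(k),r_L)$.

For $j\ge L$, apply \eqref{eq:energy} with window length $j+1$. Since $\beta_1\le r_L^2$,
\[
\|\nu(k-j)\|^2\le r_L^2+\beta_1(j+1-L)\le(j-L+2)\,r_L^2 .
\]
Hence $\|d^{\rm old}\|\le c_0\rho^Lr_L\sum_{i\ge0}\rho^i\sqrt{i+2}$, which proves \eqref{eq:pathwise}. Its right side does not depend on the attack. For $L=1$ it has bounded second moment, because $P_\Ic(k)$ and $D_\Ic(k)$ are bounded. So $\tilde x$ is secure.

(b) Let $\ell\ge2$ and $L=\lceil\log\ell/\log(1/\rho)\rceil$. The parameters of the first statistic are
\[
\gamma_1=2(1+1/\ell)(\ell+\log2),\qquad\beta_1=m(1+1/\ell)\log(1+\ell).
\]
Thus $2\ell\le r_L^2=2\ell+O(\log^2\ell)$ and $\rho^L\le1/\ell$, so
\begin{equation}\label{eq:rL}
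r_L=\sqrt{2\ell}+O\big(\log^2\ell/\sqrt\ell\big),\qquad\rho^Lr_L=O(\ell^{-1/2}).
\end{equation}

Suppose that $\kappa_\Ic>0$. For all large $k$ we have $\kappa_\Ic(k)\ge\kappa_\Ic/2$. By \eqref{eq:psilow}, the first entry of the maximum in \eqref{eq:pathwise} is then at least $\sqrt{\kappa_\Ic\ell}$. Using $\max\{\alpha,\beta\}\le\alpha+\beta^2/\alpha$ for $\alpha>0$ and $\beta\ge0$, we obtain
\[
\Rc_{\Ic,k}(\tilde x)\le\Psi_k(r_L)+c\rho^Lr_L+\frac{\|\Lambda\|^2\,\|H(k)^2\|_{L^2}}{\sqrt{\kappa_\Ic\ell}} .
\]
The fourth moments of $H(k)$ are bounded and do not depend on $\delta$. Letting $k\to\infty$ gives $\Rc_\Ic(\tilde x)\le\Psi(r_L)+O(\ell^{-1/2})$. The claim now follows from Lemma \ref{lm:psi} and \eqref{eq:rL}.

If $\kappa_\Ic=0$, bound the maximum in \eqref{eq:pathwise} by the sum. Lemma \ref{lm:psi} then gives
\[
\Rc_\Ic(\tilde x)\le\Psi(0)+O(\ell^{-1/2})+\|\Lambda\|\sup_k\|H(k)\|_{L^2}.
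\]

(c) Fix a realization, and let $T'$ be the last time before $T$ without alarm, with $T'=-1$ if there is none. Applying \eqref{eq:cusum} to $s_2(T')$ gives $\sum_{k\le T'}\|\nu(k)\|^2\le\gamma_2+\beta_2T$. By \eqref{eq:d} and Young's convolution inequality,
\[
\sum_{k\le T'}\|d_\Ic(k)\|^2\le\frac{c_0^2}{(1-\rho)^2}\,(\gamma_2+\beta_2T).
\]
The error is at most $H(k)$ at alarm times, and it equals $\|e_\Ic(k)+d_\Ic(k)\|$ at the other times, all of which are at most $T'$. Therefore
\[
\sum_{k<T}\|\tilde x(k)-x(k)\|^2\le\sum_{k<T}\big(H(k)^2+2\|e_\Ic(k)\|^2\big)+\frac{2c_0^2}{(1-\rho)^2}\,(\gamma_2+\beta_2T).
\]
The right side does not depend on the attack. Since $\beta_2=2m\log2$, it depends on $\delta$ only through $\gamma_2$. Take expectations, divide by $T$ and let $T\to\infty$.
\end{proof}

\end{document}
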